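# Crossed Additive Effects Can Hide a Low-rank Interaction in Large Data Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete data frame can be modeled as the sum of sparse additive effects and a low-rank interaction. Robin et al. [1] estimate an $n\times n$ interaction of rank $r$ with squared error $(rn+sd)/\pi$, up to a logarithm. Here $s$ counts the effects, $d$ bounds the size of a dictionary element, and $\pi$ is a lower bound on the unknown sampling probabilities. We determine how far this can be improved when the effects come from categorical covariates and the interaction is orthogonal to all of them. With known sampling probabilities, the effects cost nothing. Otherwise the answer depends on the number of covariates. For rank one and $s\ge\pi n^2$, the worst-case minimax error per entry is $1/(n\pi^2)$ with one covariate, up to a logarithm, and exactly of order $(\log(1/\pi)/\log n)^2$ with two. With three it does not tend to zero, even if order $n^2/\log n$ entries are observed without noise. In particular, the term $s/\pi$ is necessary.

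## 1 Introduction

Large tables from surveys or recommender systems usually come with side information. The *low-rank interaction with sparse additive effects* (LORIS) model of [1] accounts for it by writing the parameter matrix as $\sum_k\alpha^0_kX(k)+\Theta^0$. The dictionary $(X(k))$ is known, $\alpha^0$ is sparse, and $\Theta^0$ has low rank. Theorem 1 of [1] gives, up to logarithmic factors and residual terms,
$$\|\hat\Theta-\Theta^0\|_F^2\lesssim \frac{rn}{\pi}+\frac{sd}{\pi},\qquad d=\max_k\|X(k)\|_1. \tag{1}$$

The first term is the usual cost of matrix completion. The second looks avoidable when $\Theta^0$ is orthogonal to the dictionary, since a projection then removes the additive effects. We show that orthogonality does remove it when the sampling probabilities are known. When only a lower bound on them is available, as in [1], two crossed covariates destroy almost all of this benefit.

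**Contributions.**

- In Section 2 we give minimax rates for the worst dictionary generated by $\nu$ categorical covariates (Table 1). For $\nu=1$, the bound (1) can be improved by a polynomial factor. For $\nu\ge2$, the factor $d$ can be removed, and the remaining rate $(rn+s)/\pi$ is optimal up to logarithms.
- For two covariates and $s\ge\pi n^2$, we find the logarithmic rate up to constants. For three, we construct identifiable models in which a rank-one interaction cannot be estimated consistently.
- In Section 3 we give a general method for lower bounds under unknown sampling probabilities. It only requires two sets of mean vectors to have the same projections on small sets of coordinates.

| Sampling probabilities | Covariates | Error per entry |
|---|---|---|
| known | any fixed number | $\lesssim \log n/(n\pi)$ |
| unknown | one | $1/(n\pi^2)$, up to $\log n$ |
| unknown | two | $\asymp(\log(1/\pi)/\log n)^2$ |
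| unknown | three or more | $\asymp1$ for $\pi\le c/\log n$ |

*Table 1: Worst-case minimax error for $r=1$ and $s\ge\pi n^2$. All rates are capped at one.*

**Related work.** The closest result is in the companion paper [2]. It proves a lower bound of order at most $rn/\pi+s\kappa^2$ for the combined error of the two components, where $\kappa^2\le d$ is the least eigenvalue of the Gram matrix of the dictionary. This leaves a gap of at least $1/\pi$ in the second term of (1). Klopp, Lounici and Tsybakov [3] obtain minimax rates for entrywise and columnwise corruptions. Their dictionaries span all matrices, so the question of what orthogonality buys does not arise. Cheng and Ge [4] study matrix completion with a sampling floor and no additive effects. Agarwal, Choi and Yuan [5] allow side information and row-specific probabilities, which can be estimated.

Robins and Ritov [6] showed that unknown sampling probabilities can prevent uniformly consistent estimation of a mean. There, every unit has its own free nuisance parameter. Here the nuisance parameters are shared between entries, and the pattern of sharing determines the rate.

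Our upper bounds use standard tools: inverse probability weighting [7], selection by pairwise tests [8], within-group differences, and the graph representation of two-way effects [9]. The ideas behind the lower bounds are credited in Section 3.

**Notations.** Entries of a matrix are indexed by $e\in[n]^2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\mathcal P_I$ sets the entries outside $I$ to zero. The constants $c,C,n_0$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $\nu$.

## 2 Problem Formulation

**Data model.** For brevity we consider square frames. Let
$$M^0=f(\alpha^0)+\Theta^0\in\mathbb R^{n\times n},\qquad f(\alpha)=\sum_{k=1}^q\alpha_kX(k).$$
We observe a set $\Omega$ of entries and the responses $(Y_e)_{e\in\Omega}$.

**H1.** $\|\alpha^0\|_\infty\le1$, $\|\alpha^0\|_0\le s$, $\|\Theta^0\|_\infty\le1$, $\operatorname{rank}\Theta^0\le r$, and $\langle\Theta^0,X(k)\rangle=0$ for every $k$.

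Under H1, $\Theta^0$ is a known orthogonal projection of $M^0$, so it is identifiable. In [1], orthogonality is required only on the support of $\alpha^0$. Our lower bounds hold a fortiori in that setting, while our upper bounds use the stronger condition.

**H2.** The $X(k)$ are linearly independent indicator matrices of sets of entries, called *groups*. The groups can be divided into $\nu$ possibly empty families, each consisting of pairwise disjoint groups.

A family represents a categorical covariate. Entries in none of its groups are at the reference level.

**H3.** The variables $Y_e-M^0_e$ are independent and standard Gaussian.

**H4.** The events $\{e\in\Omega\}$ are independent of one another and of $Y$, and have probabilities $\pi_e\ge\pi$.

These conditions imply the six statistical assumptions of [1], with the quadratic link.

**Estimation problem.** We study
$$\mathcal R_\nu=\max_{(X(k))}\ \inf_{\hat\Theta}\ \sup_{\alpha^0,\Theta^0,(\pi_e)}\mathbb E\|\hat\Theta-\Theta^0\|_F^2$$
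under H1–H4. The estimator knows the dictionary and $r,s,\pi$. We write $\mathcal R^{\rm known}_\nu$ when it also knows $(\pi_e)$. Throughout, $n\ge n_0$, $1\le r\le n$, $0\le s\le n^2$ and $0<\pi\le1/200$. Note that $\mathcal R_\nu\le n^2$ and that $\mathcal R_\nu$ is nondecreasing in $\nu$.

**Statistical guarantees.** We begin with two benchmarks, which follow from standard arguments.

**Theorem 1.** *For every $\nu$,*
$$\mathcal R_\nu^{\rm known}\lesssim\frac{rn\log n}{\pi},\qquad \mathcal R_\nu\lesssim\frac{(rn+s)\log n}{\pi}.$$

The next three theorems locate $\mathcal R_\nu$ between these rates.

**Theorem 2 (one covariate).** *Let $\psi=\min\{n^2,\ (rn+s)/\pi,\ rn/\pi^2\}$. Then $\psi\lesssim\mathcal R_1\lesssim\psi\log n$.*

**Theorem 3 (two covariates).** *Let $\rho=\min\{1,\log(1/\pi)/\log n\}$. Then*
$$\mathcal R_2\gtrsim\min\{n^2,rn/\pi\}+\rho^2\min\{n^2,s/\pi\}.$$
*If $r\le\sqrt n$, then $\mathcal R_2\lesssim\rho^2n^2$. In particular, $\mathcal R_2\asymp\rho^2n^2$ when $r\le\sqrt n$ and $s\ge\pi n^2$.*

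**Theorem 4 (three covariates).** *There is an absolute constant $c>0$ such that, for $\nu\ge3$ and $\pi\le c/\log n$,*
$$\mathcal R_\nu\gtrsim\min\{n^2,(rn+s)/\pi\}.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

The lower bounds hold even when $M^0_e$ is observed exactly on $\Omega$. They therefore apply to all the response types of [1], including binary and count data. The groups used have two entries in Theorems 2 and 3, and sixteen in Theorem 4, so $d$ is bounded. The interactions producing the term $s/\pi$ in Theorems 3 and 4 have rank one.

For very uneven sampling, the analysis in [1, 2] gives $r\beta/\pi^2$ as the first term of (1), where $\beta$ bounds the row and column sums of $(\pi_e)$. The lower bound of Theorem 3 remains valid under the restriction $\beta\le C(\pi n+\log n)$. It does not rely on heavily sampled rows or columns.

## 3 A Switching Method for Lower Bounds

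The main difficulty is that $\alpha^0$ and $(\pi_e)$ must be fixed before $\Omega$ is drawn. One hypothesis can imitate another on a set $I$ by choosing suitable effects and setting $\pi_e=1$ on $I$. However, further entries are revealed by chance and may expose the imitation. The other hypothesis must then imitate these longer observations, and so on. We now give weights that balance this recursion exactly.

**Proposed construction.** Let $E$ be a set of $D$ entries and let $\ell\ge1$. Suppose that two nonempty sets $\mathcal A_0,\mathcal A_1\subset\mathbb R^E$ have the same projection on every $I\subset E$ with $|I|\le\ell$. A *pattern* is a pair $x=(I,y)$ with $y\in\mathbb R^I$. If $|I|\le\ell$ and $y$ lies in the common projection, fix an extension $F_b(x)\in\mathcal A_b$ of $y$ for each $b\in\{0,1\}$.

A *list* $\sigma$ is a finite sequence of disjoint nonempty subsets of $E$. Write $I(\sigma)$ for their union and $|\sigma|=|I(\sigma)|$. Let $x_b(\emptyset)$ be the empty pattern. For $|\sigma|\le\ell$ and nonempty $S\subset E\setminus I(\sigma)$, define recursively
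$$x_b(\sigma,S)=\text{the restriction of }F_b\big(x_{1-b}(\sigma)\big)\text{ to }I(\sigma)\cup S. \tag{2}$$

Experiment $b$ has three steps.

1. Draw a list with $|\sigma|\le\ell$, with probability proportional to $\pi^{|\sigma|}$.
2. Set $M=F_b(x_{1-b}(\sigma))$. Set $\pi_e=1$ on $I(\sigma)$ and $\pi_e=\pi$ elsewhere.
3. Reveal each $M_e$ independently with probability $\pi_e$.

**Theorem 5.** *If $\pi D\le1/4$, the laws of the revealed pattern in the two experiments are at total variation distance at most $(2\pi D)^\ell$. Moreover, $\mathbb E|\sigma|\le8\pi D$.*

The proof is in Appendix C.1. For Theorem 4 we apply it to blocks of $D\asymp\log n$ entries. In each block the groups form an expander, which lets bounded effects reproduce any bounded pattern on $\ell\asymp D$ entries.

**Comparison to prior techniques.** A single round of mutual imitation is the classical argument for contamination models [10, 11]. Recursion (2) also handles the additional observations that the imitation creates. Blanc and Valiant [12] relate adversaries acting before and after sampling in an i.i.d. setting, at a polynomial cost in sample size.

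Our expander argument uses the $\ell_1$ inequality of Berinde et al. [13] and the expansion correction step from integrality gap constructions [14]. Both are reproved below. For two covariates we use a separate construction, which resembles the adaptively biased sources of Santha and Vazirani [15] and works for constant $\pi$.

**Conclusion.** With two or more categorical covariates, the dependence of (1) on $r$, $s$ and $\pi$ cannot be improved beyond logarithms, even under full orthogonality. Our rates concern the worst dictionary, and particular dictionaries can be easier. The estimators search over nets and are not computationally efficient. We leave open whether three covariates also prevent consistency at constant $\pi$. In that regime, for $s\ge\pi n^2$, Theorem 3 gives an error per entry of at least $c/\log^2n$.

## A Upper bounds

### A.1 Nets and a selection rule

The matrices $\Theta$ allowed by H1 contain a $1/2$-net $\mathcal N$ in Frobenius norm with $\log|\mathcal N|\lesssim rn\log n$. To see this, write $\Theta=UV^\top$, where $U$ has $r$ orthonormal columns and $\|V\|_F\le n$. Rounding both factors to multiples of $n^{-5}$ gives a cover by balls of radius $1/4$. Choose one allowed matrix in each ball.

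Let $\mathcal N'$ consist of the allowed vectors $\alpha$ whose coordinates are multiples of $n^{-2}$. Since $q\le n^2$, we have $\log|\mathcal N'|\lesssim s\log n$. Every allowed $f(\alpha)$ is within $\nu/n\le1/2$ of $f(\mathcal N')$.

Now let $\mathcal K_1,\dots,\mathcal K_J$ be compact convex sets of matrices, and put $K=\log(Jn^2)$. Call two of them *separated* if there are $B\ge1$, disjoint sets of entries $P_i$, and numbers $w_i\in[0,B]$ such that
$$\|\mathcal P_{P_i}(M-M')\|_F^2\ge w_i\ \text{ for all } i,\qquad \sum_iw_i\pi^{|P_i|}\ge60BK, \tag{3}$$
for every $M$ in the first set and $M'$ in the second.

**Lemma 1.** *There is a data-dependent index $\hat\jmath$ with the following property. If $M^0$ is within Frobenius distance $1$ of $\mathcal K_{j_0}$, then with probability at least $1-2n^{-2}$ the sets $\mathcal K_{\hat\jmath}$ and $\mathcal K_{j_0}$ are not separated.*

*Proof.* Condition on $\Omega$, and let $d_{ij}$ be the distance between $\mathcal P_\Omega\mathcal K_i$ and $\mathcal P_\Omega\mathcal K_j$. Whenever $d_{ij}>5\sqrt K$, take the perpendicular bisector of a closest pair of points. Declare as winner the index on whose side $\mathcal P_\Omega Y$ lies. Let $\hat\jmath$ be the first index that never loses, or $1$ if there is none.

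By convexity, each projected set is at distance $d_{ij}/2$ from the bisector. Hence $j_0$ loses a given comparison with probability at most $\exp\{-(5\sqrt K/2-1)^2/2\}\le e^{-K}$. With probability at least $1-n^{-2}$ it wins all its comparisons, and then $d_{\hat\jmath j_0}^2\le25K$.

If $\mathcal K_j$ and $\mathcal K_{j_0}$ are separated, then $d_{jj_0}^2\ge\sum_iw_i\mathbf 1\{P_i\subset\Omega\}$. The summands are independent, lie in $[0,B]$, and have total mean at least $60BK$. By Chernoff's inequality, the sum is below $30K$ with probability at most $e^{-K}$. A union bound over $j$ completes the proof. ∎

All estimators below take values in $\mathcal N$. Their loss is at most $4n^2$, so an event of probability $O(n^{-2})$ contributes $O(1)$ to the risk.

### A.2 Proof of Theorem 1

Suppose first that $(\pi_e)$ is known. Put $Z_e=\mathbf 1\{e\in\Omega\}Y_e/\pi_e$, and minimize $\|Z-\Theta\|_F$ over $\mathcal N$. Let $\Theta^*\in\mathcal N$ be within $1/2$ of $\Theta^0$. If $\Theta^*+\Delta$ is selected, then $\langle f(\alpha^0),\Delta\rangle=0$ gives
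$$\|\Delta\|_F^2\le2\langle Z-\Theta^*,\Delta\rangle\le2\langle Z-M^0,\Delta\rangle+\|\Delta\|_F.$$
When $\|\Delta\|_F\ge2$, this forces $\langle Z-M^0,\Delta\rangle\ge\|\Delta\|_F^2/4$.

The variables $Z_e-M^0_e$ are independent and centered. Their absolute moments of order $m\ge2$ are at most $m!\,C^m\pi^{1-m}$. Since $\|\Delta\|_\infty\le2$, Bernstein's inequality bounds the probability of the last event by $\exp(-c\pi\|\Delta\|_F^2)$. A union bound over $\mathcal N$ proves the first claim.

For the second claim, apply Lemma 1 to the singletons $\{\Theta+f(\alpha)\}$ with $(\Theta,\alpha)\in\mathcal N\times\mathcal N'$. In (3), use single entries, $w_e=(M-M')_e^2$ and $B=4(1+\nu)^2$. Two singletons that are not separated satisfy
$$\|\Theta-\Theta'\|_F^2\le\|M-M'\|_F^2\lesssim K/\pi\lesssim(rn+s)\log n/\pi,$$
where the first inequality follows from orthogonality. ∎

### A.3 Upper bound in Theorem 2

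Here and in A.4 we apply Lemma 1 to the sets $\Theta+f([-1,1]^q)$, $\Theta\in\mathcal N$, so that $K\lesssim rn\log n$. Fix two of these sets and put $\Delta=\Theta-\Theta'$. Then $\|\Delta\|_\infty\le2$ and $\Delta$ sums to zero on every group. Also, $M-M'=\Delta+f(a)$ with $\|a\|_\infty\le2$.

Let $\nu=1$. An entry in no group can be used in (3) with $w=\Delta_e^2$. A pair $\{e,e'\}$ inside a group can be used with $w=(\Delta_e-\Delta_{e'})^2/2\le8$.

On a group of size one, $\Delta$ vanishes. On a group $G$ of size $g\ge2$, a uniformly random maximum matching has expected total weight
$$\frac{\lfloor g/2\rfloor}{g-1}\|\mathcal P_G\Delta\|_F^2\ge\frac12\|\mathcal P_G\Delta\|_F^2.$$
Some choice of matchings therefore gives $\sum_iw_i\pi^{|P_i|}\ge\pi^2\|\Delta\|_F^2/2$. Lemma 1 yields $\mathcal R_1\lesssim rn\log n/\pi^2$. Combine this with Theorem 1 and $\mathcal R_1\le n^2$. ∎

### A.4 Upper bound in Theorem 3

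Let $\ell=\lfloor\log n/(8\log(1/\pi))\rfloor$. If $\ell=0$, then $\rho\ge1/8$ and the bound is trivial. Otherwise $1/\ell\le16\rho$. By Lemma 1, it suffices to prove separation whenever $\|\Delta\|_F\ge16n/\ell$.

**The difference is a circulation.** Form a directed multigraph whose vertices are the groups and one extra vertex $*$. Each entry is an edge from its group in the first family to its group in the second, with $*$ replacing a missing group. Then
$$f(a)_e=\phi(\text{head of }e)-\phi(\text{tail of }e),$$
where $\phi=-a$ on the first family, $\phi=a$ on the second, and $\phi(*)=0$. The flow $\Delta$ is conserved at each group, hence also at $*$.

Delete the edges with $\Delta_e=0$ and reverse those with $\Delta_e<0$. Then $|\Delta|$ is a nonnegative circulation, so it is a positive combination of directed cycles, possibly including loops. Cut every cycle longer than $2\ell$ into paths with lengths in $[\ell,2\ell]$. We obtain *pieces* $P$ and weights $\lambda_P>0$ such that
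$$\sum_{P\ni e}\lambda_P=|\Delta_e|.$$
Each piece has at most $2\ell$ edges, and either is closed or has at least $\ell$ edges.

**Heavy pieces cannot be hidden.** Put $g(P)=\sum_{e\in P}|\Delta_e|$, and call $P$ *heavy* if $g(P)\ge8|P|/\ell$. The increments of $\phi$ sum to zero along a closed piece, and to at most $4$ in absolute value along a path. For a heavy piece, therefore,
$$\sum_{e\in P}\operatorname{sign}(\Delta_e)(M-M')_e\ge4|P|/\ell.$$
By Cauchy–Schwarz, $P$ can be used in (3) with $w=16|P|/\ell^2\le32$.

**There are many disjoint heavy pieces.** We have $\sum_P\lambda_Pg(P)=\|\Delta\|_F^2$. The pieces that are not heavy contribute at most
$$8\|\Delta\|_1/\ell\le8n\|\Delta\|_F/\ell\le\|\Delta\|_F^2/2.$$
Since $g(P)\le4\ell$, the heavy pieces have total $\lambda$-weight at least $\|\Delta\|_F^2/(8\ell)$.

Take a maximal edge-disjoint family of heavy pieces, with union $F$. Every heavy piece meets $F$, so the same total weight is at most $\sum_{e\in F}|\Delta_e|\le2|F|$. Hence $|F|\ge16n^2/\ell^3$, and this family gives
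$$\sum_iw_i\pi^{|P_i|}\ge\frac{256\,n^2\pi^{2\ell}}{\ell^5}\ge\frac{n^{7/4}}{\log^5n}.$$
For $r\le\sqrt n$ we have $K\lesssim n^{3/2}\log n$, so (3) holds for $n\ge n_0$. ∎

## B Lower bounds

### B.1 Reduction to testing

The responses can be simulated from the noiseless data $(\Omega,\mathcal P_\Omega M^0)$, so we work with the latter. Entries not used in a construction have mean zero and sampling probability $\pi$.

**Lemma 2.** *Fix a dictionary satisfying H2 and a matrix $\Theta$ allowed by H1. For $b\in\{0,1\}$, take the interaction $b\Theta$ and a prior on $(\alpha,(\pi_e))$ with all $\pi_e\ge\pi$. Suppose that $\alpha$ violates H1 with probability at most $1/8$ under each prior, and that the two laws of the data are within total variation distance $1/2$. Then $\mathcal R_\nu\ge\|\Theta\|_F^2/32$.*

*Proof.* Decode $b$ by choosing the matrix $b\Theta$ nearer to $\hat\Theta$. The two error probabilities sum to at least $1/2$. After discarding inadmissible $\alpha$, they sum to at least $1/4$. Some admissible parameter thus has error probability at least $1/8$, and an error costs at least $\|\Theta\|_F^2/4$. ∎

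### B.2 Lower bound in Theorem 2

Take the pairs $\{(2i-1,j),(2i,j)\}$ as groups. For an integer $1\le m\le n/r$, divide the first $rm$ columns into $r$ bundles of size $m$. Attach an independent uniform bit $b$ to each pair of rows and each bundle. Set the interaction to $b(1,-1)$ on the corresponding $m$ groups. The resulting matrix is allowed by H1.

Suppose that flipping any one bit changes the law of the data by at most $1/4$ in total variation, and that $\alpha$ is inadmissible with probability at most $1/8$. Every bit is then decoded incorrectly with probability at least $3/8$, or at least $1/4$ after discarding inadmissible $\alpha$. Under nearest-point decoding, each wrong bit costs at least $m/2$. Hence $\mathcal R_1\gtrsim rnm$. We meet these conditions in two ways.

**Case 1: $m\le1/(8\pi)$.** Take $\alpha=0$ and $\pi_e=\pi$. The probability of observing any entry affected by a given bit is at most $2m\pi\le1/4$.

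**Case 2: $m\le\min\{1/(12\pi^2),\,s/(8\pi rn)\}$.** Put $\eta=\pi/(1+2\pi)$, so that $\eta=(1-2\eta)\pi$. Treat the groups in the bundles independently, as follows.

- With probability $1-2\eta$, use coefficient zero and sampling probabilities $\pi$.
- Otherwise select one of the two entries uniformly. Give it sampling probability $1$, and give the other entry probability $\pi$. Choose the coefficient in $\{-1,1\}$ so that the selected entry takes the value it would have with the opposite bit and coefficient zero.

Each of the four possible observations of a single entry has probability $\eta(1-\pi)$, whatever the bit. The probability of observing nothing is also independent of the bit. Both entries are observed with probability $3\eta\pi\le3\pi^2$. Flipping a bit thus changes the law by at most $3m\pi^2\le1/4$. Finally, $\mathbb E\|\alpha\|_0\le\pi rnm\le s/8$, and Markov's inequality applies.

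The largest integer $m\le n/r$ covered by either case satisfies $rnm\asymp\psi$. ∎

### B.3 Lower bound in Theorem 3

Case 1 above gives the term $\min\{n^2,rn/\pi\}$. Put $A=\min\{n^2,s/(150\pi)\}$. If $A<n$, that term already dominates, so assume $A\ge n$.

**The dictionary.** Take a rectangle with $2\lfloor n/2\rfloor$ rows and $\lfloor A/n\rfloor$ columns. List its entries column by column as $e_1,\dots,e_N$. Then $A/4\le N\le A$.

The groups are $\{e_i,e_{i+1}\}$ for $i<N$. Their indicators are linearly independent, and the parity of $i$ divides them into two families. Set
$$\Theta_{e_i}=\frac{(-1)^i}{h},\qquad h=\left\lceil\frac{3\log(16n^2)}{\log(1/(3\pi))}\right\rceil\lesssim\frac1\rho.$$
This matrix has rank one and sums to zero on every group.

**The priors.** Under hypothesis $b$, let $\alpha_i=(-1)^iW_i/h$ for an integer-valued walk with $W_0=0$. For $i<N$,
$$M_{e_i}=(-1)^i\xi_i/h,\qquad \xi_i=b+W_i-W_{i-1}.$$
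We define the walk by drawing $\xi_i\in\{-1,0,1,2\}$ sequentially.

- With probability $1-3\pi$, take the *regular* value $\xi_i=b-\operatorname{sign}(W_{i-1})$, where $\operatorname{sign}(0)=0$. Set $\pi_{e_i}=\pi/(1-3\pi)$.
- Take each of the other three values with probability $\pi$, and set $\pi_{e_i}=1$. Call such a step *exceptional*.

Finally, set $\pi_{e_N}=\pi$.

Condition on all steps and observations before $i<N$. For each of the four values, the probability that $\xi_i$ takes that value and $e_i$ is observed equals $\pi$. The data on $e_1,\dots,e_{N-1}$ therefore have the same law for both $b$. The last entry is observed independently with probability $\pi$, so the total variation distance is at most $\pi$.

**Admissibility.** Steps are exceptional independently with probability $3\pi$. An exceptional step increases $|W|$ by at most $2$. A regular step decreases $|W|$ by $1$, or leaves it at zero. Thus $\|\alpha\|_0$ is at most three times the number of exceptional steps, and
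$$\mathbb P(\|\alpha\|_0>s)\le9\pi N/s\le0.06.$$

Suppose that $|W_i|\ge h$ and that the last zero was at time $i-j$. If $m$ of the intervening steps are exceptional, then $2m-(j-m)\ge h$. Since $2(3\pi)^{1/3}\le1/2$,
$$\mathbb P(\|\alpha\|_\infty\ge1)\le N\sum_{j\ge1}2^j(3\pi)^{(j+h)/3}\le n^2(3\pi)^{h/3}\le\frac1{16}.$$
Lemma 2 gives $\mathcal R_2\ge N/(32h^2)\gtrsim\rho^2A$. ∎

By Chernoff's inequality, all row and column sums of $(\pi_e)$ are at most $C(\pi n+\log n)$ with probability $1-o(1)$. As $0.06+1/16<1/8$, this restriction can be included in admissibility. This proves the remark on $\beta$ in Section 2.

### B.4 Proof of Theorem 4

A *block* has entry set $E=[16]\times[N]$, of size $D=16N$. Given permutations $\tau_{i,g}$ of $[N]$, for $i\in[3]$ and $g\in[16]$, its groups are
$$G_{i,v}=\{(g,u):\tau_{i,g}(u)=v\},\qquad i\in[3],\ v\in[N].$$
Each entry lies in one group of each family $i$. Write $V(T)$ for the set of groups meeting $T\subset E$, and $f$ for the additive map of the block. The vector $\theta_{(g,u)}=(-1)^g/80$ sums to zero on every group.

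The following lemmas are proved in Appendix C.

**Lemma 3.** *There is an absolute constant $\gamma>0$ such that, for all large $N$, the permutations can be chosen so that:*

*(i) $|V(T)|\ge1.975\,|T|$ whenever $|T|\le\gamma N$;*

*(ii) $f(\alpha)=0$ only if $\alpha$ is constant on each family and the three constants sum to zero.*

**Lemma 4.** *In such a block, let $|I|\le\gamma N/6000$, $y\in[-1/4,1/4]^I$ and $b\in\{0,1\}$. There is a vector $\alpha$ such that $b\theta+f(\alpha)$ equals $y$ on $I$, and*
$$\|b\theta+f(\alpha)\|_\infty\le\tfrac14,\qquad\|\alpha\|_\infty\le\tfrac13,\qquad\|\alpha\|_0\le18000\,|I|.$$

**One block.** Set $\ell=\lceil\log_2(2n^2)\rceil$ and $N=\lceil6000\ell/\gamma\rceil$. Then $D\asymp\log n$, so $\pi D\le1/4$ when $\pi\le c/\log n$. By Lemma 4, the sets
$$\mathcal A_b=\{b\theta+f(\alpha):\|\alpha\|_\infty\le1/3\}\cap[-1/4,1/4]^E$$
both project onto $[-1/4,1/4]^I$ whenever $|I|\le\ell$.

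Apply Theorem 5 with the extensions supplied by Lemma 4. We obtain two priors whose data laws are within $2^{-\ell}$ in total variation. Under each, $\mathbb E\|\alpha\|_0\le C_1\pi D$, where $C_1=144000$.

**Linear independence.** By averaging, each of families 2 and 3 contains a group whose coefficient is nonzero with probability at most $2C_1\pi D/N$ under both priors. Remove these two groups from the dictionary. The remaining indicators are linearly independent by Lemma 3(ii).

If the removed coefficients are $a_2$ and $a_3$, subtract $a_i$ from all coefficients of family $i$ for $i=2,3$, and add $a_2+a_3$ to those of family 1. This preserves $f(\alpha)$, makes the removed coefficients zero, and gives $\|\alpha\|_\infty\le1$. It changes $\alpha$ with probability at most $4C_1\pi D/N$, and there are at most $3N$ coefficients. The new vector therefore satisfies $\mathbb E\|\alpha\|_0\le13C_1\pi D$.

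**Filling the frame.** Put $A=\min\{n^2,s/(104C_1\pi)\}$. As in B.3, the term $\min\{n^2,rn/\pi\}$ is already established and we may assume $A\ge n$.

In each of the first $\lfloor A/n\rfloor$ columns, stack $\lfloor n/D\rfloor$ blocks from the top. Place the positive entries of $\theta$ in even rows and its negative entries in odd rows. The blocks cover between $A/4$ and $A$ entries. The copies of $\theta$ form a rank-one matrix $\Theta$ allowed by H1.

Use the priors independently across blocks. Then $\mathbb E\|\alpha\|_0\le s/8$, and the data laws are within $n^22^{-\ell}\le1/2$. Markov's inequality and Lemma 2 give $\mathcal R_3\ge\|\Theta\|_F^2/32\gtrsim A$. ∎

## C Technical results

### C.1 Proof of Theorem 5

Let $Z=\sum_{|\sigma|\le\ell}\pi^{|\sigma|}\ge1$, and let $S$ be the set of revealed entries outside $I(\sigma)$. In either experiment, the outcome $(\sigma,S)$ has probability
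$$p_j=\pi^j(1-\pi)^{D-j}/Z,\qquad j=|\sigma|+|S|.$$
The revealed pattern is $x_{1-b}(\sigma)$ if $S=\emptyset$, and $x_b(\sigma,S)$ otherwise.

Associate with each outcome the list obtained by appending $S$ to $\sigma$ if $S\neq\emptyset$, and the list $\sigma$ if $S=\emptyset$. A nonempty list $\sigma'$ with $|\sigma'|\le\ell$ comes from exactly two outcomes. In one, the whole list was drawn in step 1, and $x_{1-b}(\sigma')$ is revealed. In the other, its last set was revealed by chance, and the pattern is $x_b(\sigma')$. On patterns of size at most $\ell$, the law is therefore
$$p_0\,\delta_\emptyset+\sum_{1\le|\sigma'|\le\ell}p_{|\sigma'|}\big(\delta_{x_0(\sigma')}+\delta_{x_1(\sigma')}\big),$$
which does not depend on $b$.

There are at most $D^j2^{j-1}$ lists of size $j\ge1$, as one sees by ordering the elements and choosing the cuts. Each comes from at most two outcomes. Thus exactly $j$ entries are revealed with probability at most $u^j$, where $u=2\pi D\le1/2$. The total variation distance is at most $\sum_{j>\ell}u^j\le u^\ell$, and $\mathbb E|\sigma|\le\sum_{j\ge1}ju^j\le4u$. ∎

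### C.2 Proof of Lemma 3

Choose the permutations independently and uniformly.

**Proof of (i).** Fix $T$ of size $t\le N/2$, and expose the $3t$ groups of its entries one at a time. Each repeats an earlier group with conditional probability at most $2t/N$. The bound in (i) fails only if there are more than $1.025\,t$ repetitions. The probability that some $T$ of size $t$ fails is at most
$$(16eN/t)^t\,2^{3t}\,(2t/N)^{1.025t}\le\big(800\,(t/N)^{1/40}\big)^t.$$
For $\gamma=3200^{-40}$, the sum over $1\le t\le\gamma N$ is at most $1/3$.

**Proof of (ii).** We use the following consequence of [16], with the limiting norm computed in [17]. For fixed $m\ge2$, the sum of $m$ independent uniform $N\times N$ permutation matrices, restricted to vectors of mean zero, has operator norm tending in probability to $2\sqrt{m-1}$.

Let $\alpha_i\in\mathbb R^N$ collect the coefficients of family $i$, and let $P_{i,g}$ be the matrix of composition with $\tau_{i,g}$. Then
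$$\|f(\alpha)\|_2^2=16\|\alpha\|_2^2+2\sum_{i<j}\Big\langle\alpha_i,\sum_{g=1}^{16}P_{i,g}^\top P_{j,g}\,\alpha_j\Big\rangle.$$
Each inner sum consists of 16 independent uniform permutation matrices, and $2\sqrt{15}<7.9$. With probability tending to one, it follows that $\|f(\alpha)\|_2^2\ge(16-15.8)\|\alpha\|_2^2$ whenever all $\alpha_i$ have mean zero. For such $\alpha$, the vector $f(\alpha)$ is orthogonal to the constants. Decomposing a general $\alpha$ into its three means and a centered part proves (ii).

Both properties hold together with positive probability for large $N$. ∎

### C.3 Proof of Lemma 4

**A solvability criterion.** Let $Q$ be a set of entries and $W$ a set of groups such that $|V(T)\cap W|\ge1.95\,|T|$ for all $T\subset Q$. We claim that every $w\in\mathbb R^Q$ is the restriction of some $f(\alpha)$, with $\alpha$ supported on $W$ and $\|\alpha\|_\infty\le\|w\|_\infty/0.9$.

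For $\lambda\in\mathbb R^Q$, extended by zero,
$$\sum_{G\in W}\max_{e\in G}|\lambda_e|=\int_0^\infty\big|V(\{|\lambda|>t\})\cap W\big|\,dt\ge1.95\,\|\lambda\|_1.$$
Each entry lies in three groups, so
$$\sum_{G\in W}\Big|\sum_{e\in G}\lambda_e\Big|\ge2\sum_{G\in W}\max_{e\in G}|\lambda_e|-3\|\lambda\|_1\ge0.9\,\|\lambda\|_1.$$
The left side is the support function of the image of $[-1,1]^W$ in $\mathbb R^Q$. This compact convex image therefore contains $[-0.9,0.9]^Q$, which proves the claim.

**Enlarging $I$.** Let $T$ be a largest subset of $E\setminus I$ satisfying
$$|T|\le\gamma N,\qquad|V(T)\setminus V(I)|\le1.95\,|T|.$$
The empty set qualifies, so $T$ exists. By Lemma 3(i), $1.975\,|T|\le3|I|+1.95\,|T|$, and hence $|T|\le120|I|$.

Put $S=I\cup T$, and let $U$ be the set of entries outside $S$ that share a group with $S$. Then
$$|S|+|U|\le46|S|\le6000|I|\le\gamma N.$$
For nonempty $T'\subset U$, maximality of $T$ gives $|V(T\cup T')\setminus V(I)|>1.95\,(|T|+|T'|)$. Subtracting the inequality for $T$ yields
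$$|V(T')\setminus V(S)|>1.95\,|T'|. \tag{4}$$
In particular, each entry of $U$ has exactly one group in $V(S)$.

**Choosing the coefficients.** Write $L=1/4$, so that $\|\theta\|_\infty=L/20$. By Lemma 3(i), the criterion applies to $Q=S$ and $W=V(S)$. Take the target $y-b\theta$ on $I$ and zero on $T$. This gives $\alpha'$ with $\|\alpha'\|_\infty\le7L/6$. The vector $b\theta+f(\alpha')$ equals $y$ on $I$ and is bounded by $L$ on $S$. On $U$, its absolute value exceeds $L$ by at most $L/6+L/20<0.9\,L/4$.

By (4), the criterion also applies to $Q=U$ and $W=V(U)\setminus V(S)$. It gives a correction $\alpha''$, with $\|\alpha''\|_\infty\le L/4$, that brings the values on $U$ into $[-L,L]$ and leaves those on $S$ unchanged.

Set $\alpha=\alpha'+\alpha''$. Outside $S\cup U$, the vector $b\theta+f(\alpha)$ is bounded by $L/20+3L/4<L$. The supports of $\alpha'$ and $\alpha''$ are disjoint, so $\|\alpha\|_\infty\le7/24<1/3$. Finally, $\|\alpha\|_0\le3(|S|+|U|)\le18000\,|I|$. ∎
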